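# Exploiting Multiple Abstractions Without Solving Any of Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of simplified simulators can guide Reinforcement Learning (RL) in a complex domain. However, simulators consume samples too, and solving them in sequence can be exponentially wasteful. We study the total cost of learning when every level is charged. A *certificate* is a set of states, taken from any of the levels, whose transitions suffice to bound the optimal value. With $n$ abstractions, $A$ actions and horizon $H$, we find an $\epsilon$-optimal policy at cost $\tilde O((n+1)\kappa AH^5/\epsilon^2)$, where $\kappa$ is the cost of the cheapest certificate with a fixed margin. The bound involves the size of no state space. It holds when each abstraction can imitate the one below, and the algorithm knows neither the certificate nor any mapping between actions. For deterministic domains without ties, we determine the exact price of depth: one learner is within a factor $n+1$ of every exact learner on every instance, and no deterministic learner achieves a smaller factor. If the abstractions only preserve optimal values, even perfectly, the price becomes exponential in $n$.

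## 1 Introduction

Goal-oriented tasks are expensive for RL, because an agent may have to explore most of the state space before it is rewarded. Hierarchical RL reduces this effort through simplified models of the domain. Cipollone, De Giacomo, Favorito, Iocchi and Patrizi (2023) proposed a particularly flexible scheme. The designer supplies a chain of simulators, connected only by mappings between states. The simulators are solved from the coarsest to the finest, and the value function of each becomes a shaping potential for the next.

Their analysis establishes convergence in the limit and bounds the loss of the exploration policy. It leaves open the question behind the scheme: how many samples can a hierarchy save? This question differs from the one for a single given potential. If abstract samples were free, we would solve the finest abstraction and discard the others. Multiple levels matter because each has a price, so the learner must decide which part of the problem to investigate at which level.

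In this paper, we show that these decisions can be made online, almost as well as if the best allocation had been revealed in advance. The contributions are:

1. a family of potentials that captures exactly what partial knowledge of a hierarchy implies about how large the ground value can be (Proposition 1);
2. an algorithm for stochastic domains whose total cost is nearly linear in the cost of the cheapest certificate and in the depth (Theorem 1);
3. the optimal competitive ratio, $n+1$, for deterministic domains (Theorem 2);
4. two exponential separations: accurate abstract values do not suffice for such guarantees (Theorem 3), and every level of a hierarchy can be indispensable even when none can be solved efficiently (Theorem 4).

## 2 Preliminaries

**Notation.** We write $z^+=\max\{z,0\}$. The symbol $\tilde O$ hides factors that are polylogarithmic in the displayed parameters, the sampling costs and $1/\delta$.

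**Episodic goal MDPs.** A Markov Decision Process (MDP) $\mathcal M$ has a finite set of states $\mathcal S$. Each *terminal* state has an observable payoff $R(s)\in[0,1]$. Every other state has between $1$ and $A$ actions, with unknown transition distributions $T(s,a)$. A *rank* $h(s)\in\{0,\dots,H\}$ strictly decreases along transitions and vanishes exactly at terminal states. A goal MDP with discount $\gamma$ and timeout $H$ takes this form once the time step is included in the state: reaching a goal at step $t$ pays $\gamma^{t-1}$, and a timeout pays $0$.

For a function $f$ on states, let
$$Tf(s,a)=\mathbb E_{s'\sim T(s,a)}f(s'),\qquad \mathcal Bf(s)=\max_a Tf(s,a).$$
The expected payoff of a policy $\rho$ is $V^\rho$, the optimal value is $V^*$, and $Q^*=TV^*$. A policy is $\epsilon$-optimal if $V^\rho(s_0)\ge V^*(s_0)-\epsilon$ at the non-terminal initial state $s_0$.

**Potentials.** A *potential* is a function $f:\mathcal S\to[0,1]$ that equals $R$ at terminal states. It is *consistent* if $\mathcal Bf\le f$ at all other states. Equivalently, the shaping reward $f(s')-f(s)$ (Ng, Harada and Russell 1999) never has positive expectation. By induction on the rank, every consistent potential satisfies $f\ge V^*$.

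## 3 Framework

A *hierarchy* consists of a ground MDP $\mathcal M_0$ and abstractions $\mathcal M_1,\dots,\mathcal M_n$, with disjoint state spaces $\mathcal S_i$. For $i<n$, a mapping $\phi$ sends non-terminal states of level $i$ to non-terminal states of level $i+1$, without increasing the rank. At level $n$ we set $\phi(x)=\top$, a dummy terminal state with payoff $1$.

A sample at level $i$ costs a positive integer $c_i$. The ground MDP is accessed through episodes from $s_0$. An abstract simulator can be sampled at any state encountered so far, including those obtained by applying $\phi$. Evaluating $\phi$ is free, and the state spaces are not known in advance.

For a potential $f$ on $\mathcal S_{i+1}$, let $f^\phi$ be the potential on $\mathcal S_i$ that equals $f\circ\phi$ at non-terminal states.

**Definition 1.** $\mathcal M_{i+1}$ is *admissible* for $\mathcal M_i$ if $V^*(x)\le V^*(\phi(x))$ for all non-terminal $x\in\mathcal S_i$. It *relaxes* $\mathcal M_i$ if, for all such $x$ and every potential $f$ on $\mathcal S_{i+1}$,
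$$\mathcal Bf^\phi(x)\le \mathcal Bf(\phi(x)).$$
In a *relaxation hierarchy*, every abstraction relaxes the level below.

Taking $f=V^*$ shows that relaxations are admissible. A sufficient condition for relaxation is probabilistic simulation (Segala and Lynch 1995): $\phi$ extends to terminal states without lowering payoffs, and the image of each $T(x,a)$ is a mixture of the transitions available at $\phi(x)$. The learner is never told this mixture. For example, the graph of the rooms of a map, with ideal moves, a waiting action and the same discount, relaxes any noisy navigation dynamics on that map.

**Assumption 1.** $\mathcal M_1$ is admissible for $\mathcal M_0$, and $\mathcal M_{i+1}$ relaxes $\mathcal M_i$ for $1\le i<n$.

The stronger condition is thus needed only between simulators, which are under the designer's control.

### 3.1 Exploiting Partial Knowledge

Suppose that transitions are known only at some states, scattered over the levels. We can use them where they are available and defer to the next abstraction elsewhere.

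**Definition 2.** For a set $C$ of non-terminal states, let $\operatorname{cost}(C)=\sum_i c_i|C\cap\mathcal S_i|$ and
$$
\Phi_C(x)=\begin{cases}R(x)&\text{if $x$ is terminal},\\ \mathcal B\Phi_C(x)&\text{if }x\in C,\\ \Phi_C(\phi(x))&\text{otherwise.}\end{cases}
$$

The recursion is well founded, since each call lowers the rank or raises the level. When $C$ consists of all non-terminal abstract states, we recover on the ground the potential $V^*\circ\phi$ of Cipollone et al.

**Lemma 1.** *If $\mathcal M_{j+1}$ relaxes $\mathcal M_j$ for all $j\ge i$, then $\Phi_C$ is consistent on $\mathcal S_i$ for every $C$.*

The appendix contains the proof of this and of every later statement. Say that a second hierarchy *agrees on $C$* with the given one if it contains the same states, with the same levels, ranks, payoffs and images, and has the same actions and transitions at the states of $C$. It may have additional states, and any finite number of actions outside $C$.

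**Proposition 1.** *In a relaxation hierarchy, $\Phi_C(s_0)$ is the maximum of $V^*(s_0)$ over all relaxation hierarchies that agree with it on $C$. If the hierarchy is deterministic, the maximum is attained by a deterministic one.*

Passing only values between levels therefore loses nothing. No reasoning about options or action correspondences can derive a better upper bound from the same transitions.

An upper bound alone does not produce a policy. In a large tree with one hidden goal, the trivial bound $1$ is already tight. We exclude such ties through a margin.

**Definition 3.** Let $\eta\in(0,1]$ and $\sigma\ge0$. Define $\Phi_C^\eta$ on $\mathcal S_0$ as $R$ at terminal states, $\mathcal B\Phi_C^\eta$ on $C$, and $(1+\eta)\Phi_C\circ\phi$ elsewhere. The set $C$ is an *$(\eta,\sigma)$-certificate* if $s_0\in C$ and
$$\Phi_C^\eta(s_0)\le V^*(s_0)+\sigma .$$
The least cost of such a set is $\kappa(\eta,\sigma)$.

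The non-terminal ground states always form a certificate, so $\kappa\le c_0|\mathcal S_0|$. Certificates can be exponentially cheaper, because each alternative to the optimal policy can be dismissed at the most convenient combination of levels.

## 4 Learning the Potential on Demand

A natural approach is to request abstract values only when they are needed. However, each trajectory at one level then triggers up to $H$ trajectories at the next, and the effort multiplies across levels. Guessing where the certificate changes level meets the same obstacle.

Lemma 1 offers a way out. Since $\Phi_C$ is consistent *everywhere*, changing level later than the certificate does is harmless, provided that the transitions followed in the meantime are accurately known. A single trajectory can therefore cross the whole hierarchy, moving up only when it meets an uncertain state.

It remains to decide what counts as uncertain. Small overestimates call for high accuracy, while large but rarely encountered ones should be corrected with few samples. The learner cannot observe which case it faces, so our trajectories carry a tolerance that is occasionally redrawn at random.

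### 4.1 The Algorithm

Fix a number of episodes $K$ and $\delta\in(0,1)$. Let
$$N=c_0HK,\qquad L=\lceil\log_2(20(n+1)N^2/\delta)\rceil,\qquad \Theta=\{2^{-1},\dots,2^{-L}\}.$$

**Abstract levels.** Abstract states collect *marks*. Each time a state $x$ of level $i$ has received $Ac_i$ further marks, we sample each of its actions once. Let $m(x)$ be its number of samples per action, and let $\hat T$ be the empirical transitions. The uncertainty of $x$ is $b(x)=\min\{1,\sqrt{L/m(x)}\}$, with $b=1$ if $m=0$ and $b=0$ at terminal states.

The current estimate $U$ equals $R$ at terminal states and $U\circ\phi$ at unsampled states. At sampled states,
$$U(x)=\min\Big\{U(\phi(x)),\ b(x)+\max_a\hat TU(x,a)\Big\},$$
and $a(x)$ denotes a maximizing action.

```
Algorithm 1: POTENTIAL(s)
  u ← 1
  repeat c₀ times                          // each repetition is a "probe"
      x ← φ(s);  u ← min{u, U(x)}
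      draw θ uniformly from Θ
      while x is not terminal
          with probability 1/(2H), redraw θ uniformly from Θ
          while b(x) > θ:  mark x;  x ← φ(x)
          if x is not terminal:  draw the next x from T̂(x, a(x))
      collect the samples that are now due; update T̂, b and U
  return u
```

Probes move on stored data, so only the last line of the loop has a sampling cost.

**Ground level.** Each ground pair $(s,a)$ keeps a list of *labels*, one per visit. Its value is
$$Q(s,a)=\min\Big\{1,\ \min_I\Big(\operatorname{mean}_I(\text{labels})+\sqrt{L/|I|}\Big)\Big\},$$
where $I$ ranges over the nonempty windows of consecutive entries. The potential acts as a cap on the labels, rather than as an additive reward.

```
Algorithm 2: Main algorithm
  for k = 1, …, K
      s ← s₀
      while s is not terminal
          a ← argmax Q(s,·), with fixed tie-breaking
          execute a and observe s'
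          if s' is terminal:  v ← R(s')
          else:               v ← min{POTENTIAL(s'), max Q(s',·)}
          append v to the labels of (s,a);  s ← s'
```

Let $Q_k$ be the table at the start of episode $k$, let $\rho_k$ be its greedy policy, and let $u_k=\max_aQ_k(s_0,a)$. No state repeats within an episode, so episode $k$ follows $\rho_k$.

The central property is that a probe tends to mark an uncertain state of $C$ whenever $U$ exceeds $\Phi_C$. Define the *yield* $Y$ of a probe as the largest $b(x)^2$ over the states $x\in C$ that it marks, and as $0$ if there is none.

**Lemma 2.** *Under Assumption 1, suppose that $|\hat T\Phi_C-T\Phi_C|(x,a)\le b(x)$ at all sampled pairs, and let $g=(U-\Phi_C)^+$. A probe started at $x$ satisfies*
$$g(x)^2\le 2^{10}H^3L^2\,\mathbb E[Y]+N^{-2}.$$

**Lemma 3.** *Under Assumption 1, fix a nonempty $C$. With probability at least $1-2\delta/5$, every call $\mathrm{POTENTIAL}(s)$ returns some $u\ge V^*(s)$, and the excesses $\xi=(u-\Phi_C(\phi(s)))^+$ of all calls satisfy*
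$$\sum\xi^2\le 2^{12}AH^3L^4\operatorname{cost}(C)/c_0 .$$

We can now state the main result.

**Theorem 1.** *Under Assumption 1, Algorithm 2 has total cost at most $(n+1)c_0HK$. For any $\eta,\sigma$, with probability at least $1-\delta$, we have $u_k\ge V^*(s_0)$ for all $k$ and*
$$\sum_{k=1}^K\big(u_k-V^{\rho_k}(s_0)\big)\le\frac{3\sigma K}{\eta}+O\!\left(H^2L^3\sqrt{\frac{A\,\kappa(\eta,\sigma)\,K}{c_0\,\eta^3}}\right).$$

**Corollary 1.** *Under Assumption 1, given $\epsilon,\delta\in(0,1)$, restarting Algorithm 2 with doubling $K$ yields a learner with the following guarantee. With probability at least $1-\delta$, it stops and returns an $\epsilon$-optimal policy at total cost*
$$\inf_{\eta\in(0,1]}\ \tilde O\!\left(\frac{(n+1)\,A\,H^5\,\kappa(\eta,\eta\epsilon/6)}{\eta^3\epsilon^2}\right).$$

The learner knows neither $\eta$ nor $\kappa$. The factor $\kappa A/\epsilon^2$ is needed even without abstractions, as one sees by placing the hard bandit instances of Mannor and Tsitsiklis (2004) at the leaves of a tree. We do not claim that the powers of $H$ and $\eta$ are optimal.

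## 5 Abstraction Quality

This section asks how the cost must grow with the depth, and which property of the abstractions controls that growth.

**Relaxations.** In deterministic domains we can compare with other learners directly. As is usual in heuristic search, a learner pays $c_i$ to *expand* an encountered state of level $i$, which reveals its actions and successors. It is given no bound on the number of actions. A learner is *exact* if it always returns $V^*(s_0)$ and an optimal policy, on every deterministic relaxation hierarchy.

A hierarchy is *strict* if $V^*(\phi(s))>V^*(s)$ at every non-terminal ground state of positive value. This corresponds to the non-pathological instances of Dechter and Pearl (1985). Any relaxation hierarchy becomes strict if its ground payoffs are multiplied by a constant in $(0,1)$.

**Theorem 2.** *There is a deterministic exact learner whose cost, on every strict deterministic relaxation hierarchy, is at most $n+1$ times the cost of every exact learner on that hierarchy. No deterministic exact learner achieves a smaller factor, even with unit costs.*

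The competitor may be designed for the specific instance and may use the abstractions in any way.

**Value-preserving abstractions.** Since only values pass between levels, one might expect accurate abstract values to be enough. Call a hierarchy *value-preserving* if $V^*(\phi(x))=V^*(x)$ for all non-terminal $x$ below level $n$. Each abstraction then provides the ideal potential for the level below. Call a learner *reliable* on a class if, on every member, it stops with a $1/5$-optimal policy with probability at least $9/10$.

**Theorem 3.** *Let $n\ge1$ and $k\ge2$. For every learner that is reliable on value-preserving hierarchies, there is a deterministic value-preserving hierarchy with unit costs, $A=2$, $H=O(kn)$ and $\kappa(1,0)\le kn+2$ on which it draws more than $k^n/10$ samples with probability at least $1/2$.*

For $k=2$, the bound of Corollary 1 would be polynomial in $n$. Hence relaxation cannot be weakened to admissibility in Assumption 1, nor replaced by exact equality of values.

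## 6 The Benefit of Depth

The next result shows that the gains of Theorem 1 can require the entire hierarchy.

**Theorem 4.** *For all $n\ge2$ and $d\ge1$, there is a deterministic relaxation hierarchy with unit costs, $A=n+1$, $H=2d+3$ and $\kappa(1,0)\le 1+n(d+1)$ with the following property. A learner that is reliable on relaxation hierarchies draws more than $2^d/10$ samples, with probability at least $1/2$, in each of these cases:*

1. *any one abstraction is removed, and the adjacent mappings are composed;*
2. *it must solve any one of $\mathcal M_0,\dots,\mathcal M_n$ on its own, from the image of $s_0$.*

Our algorithm solves this hierarchy at cost polynomial in $n$ and $d$. Any scheme that begins by reliably solving the top level pays exponentially more.

### 6.1 Modelling Errors

Spurious transitions in the top abstraction, the errors tested by Cipollone et al., preserve Assumption 1. They affect our guarantee only through $\kappa$ and $A$.

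Pessimistic abstractions, such as those with a smaller discount, may violate the assumption. If $\mathcal M_1$ underestimates ground values by at most a known $\zeta$, we can add $\zeta$ to the output of Algorithm 1 and to $\Phi_C\circ\phi$ in Definition 3, truncating both at $1$. The proof of Theorem 1 is then unchanged.

## 7 Related Work

Our setting comes from Cipollone et al. (2023). Canonaco et al. (2024) analyze the finite-horizon bias of shaping from an abstraction. Cipollone, Iocchi and Leonetti (2025) and Liu et al. (2022) prove sample bounds with a single abstraction and count only ground samples. Gupta et al. (2022) and Golowich and Moitra (2022) show how a given optimistic value estimate reduces exploration, and we take from the former the idea of capping values with it. Here the estimate must itself be learned, from a hierarchy whose samples are charged.

Chains of simulators also appear in multi-fidelity RL (Cutler, Walsh and How 2014), whose guarantees depend on the complexity of learning whole models. Multi-fidelity bandits (Kandasamy et al. 2016) admit cost-sensitive bounds, but have no trajectories along which the level can change. We know of no earlier bound in terms of the cheapest certificate spread over several levels.

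In heuristic search, Dechter and Pearl (1985) proved that A\* is optimally efficient when the heuristic is free. Proposition 1 adapts their argument of modifying the unexplored part of an instance. The cost of computing heuristics from simplified models is studied by Hansson, Mayer and Valtorta (1992), Holte et al. (1996), and Felzenszwalb and McAllester (2007). To our knowledge, Theorem 2 is the first tight comparison with all exact algorithms when every level is charged.

Several tools are borrowed. Probes resemble the trials of real-time dynamic programming (Barto, Bradtke and Singh 1995). Marks follow the pricing method of Bar-Yehuda and Even (1981). The minimum over windows comes from rotting bandits (Seznec et al. 2020), and unrolling a factor $1+O(1/H)$ is standard in regret analysis (Azar, Osband and Munos 2017).

## 8 Conclusion

A hierarchy of relaxations can be exploited at a cost governed by its cheapest certificate, without solving any of its levels. The price of depth is linear for relaxations and can be exponential when only values are preserved. In stochastic domains, our benchmark is the certificate cost, and we do not claim optimality against every randomized learner on every instance. The best dependence on the horizon and the extension to function approximation remain open.

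## A Proofs of formal statements

We use two concentration inequalities. The first is Azuma–Hoeffding: the mean of $\ell$ martingale differences, each with conditional range of length at most $1$, exceeds $\sqrt{L/\ell}$ in absolute value with probability at most $2e^{-2L}$.

The second states that, for adapted $Y_t\in[0,1]$ with conditional means $\mu_t$, with probability at least $1-e^{-L}$,
$$\sum_t\mu_t\le2\sum_tY_t+2L.\tag{1}$$
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_t(\mu_t/2-Y_t)$ is a supermartingale and Markov's inequality applies. Note that $e^{-L}\le\delta/5$ and $1+\ln N\le L-1$.

### A.1 Lemma 1 – consistency

We use downward induction on $i$. Let $\psi$ be the potential on $\mathcal S_i$ that equals $\Phi_C\circ\phi$ at non-terminal states. It is consistent. For $i=n$, this holds because $\psi=1$ at those states. For $i<n$, relaxation and the induction hypothesis give $\mathcal B\psi(x)\le\mathcal B\Phi_C(\phi(x))\le\psi(x)$.

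Next, $\Phi_C\le\psi$ on $\mathcal S_i$, by induction on the rank. Equality holds outside $C$, and for $x\in C$ we have $\Phi_C(x)=\mathcal B\Phi_C(x)\le\mathcal B\psi(x)\le\psi(x)$.

Hence, for non-terminal $x\notin C$, we get $\mathcal B\Phi_C(x)\le\mathcal B\psi(x)\le\psi(x)=\Phi_C(x)$. On $C$, consistency holds with equality. ∎

### A.2 Proposition 1 – completeness of potentials

In any hierarchy that agrees on $C$, Definition 2 produces the same $\Phi_C(s_0)$. By Lemma 1, this bounds its optimal value.

To attain the bound, we build MDPs $\mathcal M'_i$ from the top.

- At level $n$, add a terminal state with payoff $1$, and an action leading to it from each non-terminal state outside $C$.
- For $i<n$, add to $\mathcal M_i$ a disjoint copy of $\mathcal M'_{i+1}$, and let $\phi$ send each copied non-terminal state to its original. Every non-terminal $x\in\mathcal S_i\setminus C$ keeps its actions and gains those of the copy of $\phi(x)$.

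Ranks still decrease, because $h(\phi(x))\le h(x)$, and determinism is preserved. Old actions satisfy the relaxation inequality because $\phi(x)$ has kept its old actions. New actions, and those of copied states, reproduce an action of the image exactly. So this is a relaxation hierarchy that agrees on $C$.

Its optimal value $V'$ satisfies $V'(x)\ge V'(\phi(x))$ at old non-terminal states outside $C$, and $V'=\mathcal BV'$ on $C$. Induction along Definition 2 gives $V'\ge\Phi_C$ at all old states. ∎

### A.3 Lemma 2 – yield of a probe

We have $0\le g\le1$, and $g=0$ at terminal states. At non-terminal abstract states,
$$g(x)\le g(\phi(x))\quad\text{if }x\notin C,\tag{2}$$
$$g(x)\le2b(x)+\hat Tg(x,a(x))\quad\text{if $x$ is sampled}.\tag{3}$$
Inequality (2) follows from $U(x)\le U(\phi(x))$ and $\Phi_C(x)=\Phi_C(\phi(x))$. For (3), combine $U(x)\le b(x)+\hat TU(x,a(x))$ with
$$\Phi_C(x)\ge T\Phi_C(x,a(x))\ge\hat T\Phi_C(x,a(x))-b(x),$$
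which uses Lemma 1.

Let $p=1/(2H)$ and $\alpha=1/(32H^2L)$. Let $F(x,\theta)$ be the expected yield of the remainder of a probe that enters the outer while loop at $x$ with tolerance $\theta\in\Theta$. We prove, by induction on $h=h(x)$, that
$$F(x,\theta)\ge\alpha(1-p)^h\,\theta\,(g(x)-2h\theta)^+.\tag{4}$$

We may assume $g(x)>0$, so $h\ge1$. Let $z$ be the first element of $x,\phi(x),\phi^2(x),\dots$ in $C\cup\{\top\}$. Let $\beta$ be the least uncertainty along this sequence, up to and including $z$. Let $\theta'$ be the tolerance after the possible redraw.

If $\theta'<\beta$, then $z\ne\top$, because $b(\top)=0$. So the probe marks $z\in C$, and the yield is at least $\beta^2$.

If $\theta'\ge\beta$, the climb stops at some $y$ no later than $z$. By (2), $g(y)\ge g(x)>0$, so $y\neq\top$. Since $b(y)\le\theta'<1$, the state $y$ is sampled. By (3), the next state $x'$ satisfies $\mathbb Eg(x')\ge g(x)-2\theta'$, and its rank is at most $h-1$. By the induction hypothesis, the expected yield given $\theta'$ is at least
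$$\alpha(1-p)^{h-1}\theta'\,(g(x)-2h\theta').\tag{5}$$

We now distinguish three cases.

- *Case $\theta\ge\beta$.* With probability $1-p$ there is no redraw, and (5) gives (4).
- *Case $\theta<\beta$ and $\beta^2\ge\alpha\theta g(x)$.* The same event gives $F\ge(1-p)\beta^2$, which implies (4).
- *Case $\theta<\beta$ and $\beta^2<\alpha\theta g(x)$.* Then $\theta<\beta<\alpha g(x)$. Let $\theta'$ be the power of two in $(g(x)/(8H),\,g(x)/(4H)]$. It exceeds $\beta$ and is at most $1/4$, so it belongs to $\Theta$. A redraw selects it with probability $p/L$, and (5) gives
$$F\ge\frac pL\,\alpha(1-p)^{h-1}\frac{g(x)}{8H}\cdot\frac{g(x)}2=\alpha(1-p)^{h-1}g(x)\cdot\alpha g(x)\ge\alpha(1-p)^{h}g(x)\,\theta .$$

This proves (4).

Finally, if $g(x)<8H2^{-L}$, then $g(x)\le1/N$ and the lemma holds. Otherwise, the power of two in $(g(x)/(8H),\,g(x)/(4H)]$ is the initial tolerance with probability $1/L$. Since $(1-p)^H\ge1/2$, inequality (4) gives
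$$\mathbb E[Y]\ge\frac1L\cdot\frac\alpha2\cdot\frac{g(x)}{8H}\cdot\frac{g(x)}2=\frac{g(x)^2}{2^{10}H^3L^2}.\qquad∎$$

### A.4 Lemma 3 – accuracy of the potential

There are at most $N$ probes, and each marks at most one state per level. Each mark pays for at most one unit of cost. So every abstract level costs at most $N$, and at most $nN$ abstract pairs are ever sampled.

List these pairs in order of first sampling. Each is determined before any of its samples is drawn. A union bound over positions in the list and sample counts shows that, except with probability $4nN^2e^{-2L}\le\delta/5$, at all times
$$|\hat Tf-Tf|(x,a)\le b(x)\qquad\text{for }f\in\{V^*,\Phi_C\}.$$
On this event, $U\ge V^*$ at the abstract levels, by induction along the definition of $U$. Indeed, $U(\phi(x))\ge V^*(\phi(x))\ge V^*(x)$, and $b(x)+\max_a\hat TV^*(x,a)\ge V^*(x)$. Admissibility of $\mathcal M_1$ then gives $u\ge V^*(s)$.

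A state of $C$ at level $i$ receives at most $Ac_i$ marks for each value of $m(x)\le N$. Its total contribution to the yields is therefore at most $Ac_i(1+L(1+\ln N))\le Ac_iL^2$. By (1), except with probability $\delta/5$, the conditional expected yields sum to at most $3AL^2\operatorname{cost}(C)$.

By Lemma 2, the values of $g^2$ at the starts of all probes sum to at most $2^{12}AH^3L^4\operatorname{cost}(C)$. The excess of a call is at most the value of $g$ at the start of each of its $c_0$ probes. Dividing by $c_0$ concludes the proof. ∎

### A.5 Theorem 1 and Corollary 1 – total cost

The ground costs at most $N$, and so does each abstract level, as shown in A.4. This gives the cost bound.

Fix a cheapest $(\eta,\sigma)$-certificate $C$. Put $C_0=C\cap\mathcal S_0$ and $D=A\operatorname{cost}(C)/c_0$. Then $D\ge1$, and $C_0$ has at most $D$ state-action pairs. Define a ground potential
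$$W_k(s)=\begin{cases}R(s)&\text{if $s$ is terminal},\\ \max_aQ_k(s,a)&\text{if }s\in C_0,\\ \Phi_C(\phi(s))&\text{otherwise.}\end{cases}$$
It is determined at the start of episode $k$ and is non-increasing in $k$. A transition to $s'$ in episode $k$ receives a label
$$v\le W_k(s')+\xi,\tag{6}$$
where $\xi$ is the excess of the corresponding call, or $0$ if $s'$ is terminal.

**Step 1: optimism.** A window is identified by its first time step and its length, so there are at most $N^2$ of them. Apply Azuma–Hoeffding to the successive visits of the pair played at that first step. Except with probability $4N^2e^{-2L}\le\delta/5$, every window $I$ satisfies
$$\Big|\operatorname{mean}_{t\in I}\big(f_t(s'_t)-Tf_t(s,a)\big)\Big|\le\sqrt{L/|I|},\tag{7}$$
both for $f_t=V^*$ and for $f_t=W_{k(t)}$, where $k(t)$ is the episode of visit $t$.

We work on this event and on that of Lemma 3. By induction on time, every label is at least $V^*(s')$, and $Q\ge Q^*$. In particular, $u_k\ge V^*(s_0)$. Together with Lemma 1 and admissibility, this gives $W_k\ge V^*$ on $\mathcal S_0$.

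**Step 2: residuals.** Let $X_k=(W_k-V^*)^+$, which equals $W_k-V^*$ on our event. Let $\lambda=1+\eta/(4H)$, so that $\lambda^H\le1+\eta/2$. Define
$$e_k(s,a)=\big(Q_k(s,a)-Q^*(s,a)-\lambda\,TX_k(s,a)\big)^+\in[0,1].$$

Fix a pair with $s\in C_0$. Over its visits, the numbers $z_t=TX_{k(t)}(s,a)\in[0,1]$ are non-increasing. Cut $[0,1]$ at the points $\lambda^{-1},\lambda^{-2},\dots$, stopping at the first one that is at most $1/N$. Since $\ln\lambda\ge\eta/(5H)$, this splits the visits into at most $M=5HL/\eta$ consecutive phases. Any two visits $t,t'$ in one phase satisfy $z_{t'}\le\lambda z_t+1/N$.

Consider a visit $t$ preceded by $\ell\ge1$ visits in its phase, and use those visits as the window $I$. By (6) and (7),
$$Q_{k(t)}(s,a)\le Q^*(s,a)+\operatorname{mean}_I z+\operatorname{mean}_I\xi+2\sqrt{L/\ell}.$$
Therefore
$$e_{k(t)}(s,a)\le 1/N+\operatorname{mean}_I\xi+2\sqrt{L/\ell}.$$

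We sum over all visits to $C_0$. There are at most $HK$ of them, in at most $DM$ phases.

- The first visits of the phases contribute at most $\min\{DM,HK\}\le\sqrt{DMHK}$.
- The terms $1/N$ contribute at most $1$.
- The square roots contribute at most $4\sqrt{LDMHK}$, by Cauchy–Schwarz.
- Each $\xi$ has total weight at most $1+\ln N\le L$. By Lemma 3 and Cauchy–Schwarz, $\sum\xi\le64H^2L^2\sqrt{DK}$.

The total is $O(H^2L^3\sqrt{DK/\eta})$.

Let $s_0,s_1,\dots$ be the trajectory of episode $k$, and let $\tau\le H$ be the first time at which $s_\tau\notin C_0$. All expectations below are conditional on the start of this episode. Put $E_k=\mathbb E\sum_{j<\tau}e_k(s_j,\rho_k(s_j))$. Applying (1) to these sums divided by $H$, except with probability $\delta/5$,
$$\sum_kE_k=O\big(H^2L^3\sqrt{DK/\eta}\big).\tag{8}$$

**Step 3: one episode.** Let $\Delta(s)=V^*(s)-Q^*(s,\rho_k(s))\ge0$, and define
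$$G=\mathbb E\sum_{j<\tau}\Delta(s_j),\qquad Z=\mathbb EX_k(s_\tau),\qquad P=\mathbb E\big[\Phi_C(\phi(s_\tau));\ s_\tau\text{ non-terminal}\big].$$
Then $\mathbb EV^*(s_\tau)=V^*(s_0)-G$. Moreover, $P-Z=\mathbb E[V^*(s_\tau);\ s_\tau\text{ non-terminal}]$, so $0\le Z\le P$.

For $s\in C_0$ and $a=\rho_k(s)$,
$$X_k(s)+\Delta(s)=Q_k(s,a)-Q^*(s,a)\le\lambda\,TX_k(s,a)+e_k(s,a).$$
Multiply the inequality at $s_j$ by $\lambda^j$, sum over $j<\tau$, and take expectations. The terms in $X_k$ telescope, giving
$$X_k(s_0)+G\le\lambda^H(Z+E_k)\le Z+\tfrac\eta2P+2E_k.\tag{9}$$

The certificate property gives
$$V^*(s_0)+\sigma\ge\Phi^\eta_C(s_0)\ge\mathbb E\Phi_C^\eta(s_\tau)=V^*(s_0)-G+Z+\eta P .$$
Thus $G\ge Z+\eta P-\sigma$. Comparing with (9), we find $P\le(2\sigma+4E_k)/\eta$.

Counting only the payoffs obtained at time $\tau$, we have $V^{\rho_k}(s_0)\ge V^*(s_0)-G-(P-Z)$. Using (9) again,
$$u_k-V^{\rho_k}(s_0)\le X_k(s_0)+G+P-Z\le\tfrac32P+2E_k\le\frac{3\sigma+8E_k}{\eta}.$$
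Summing over $k$ and applying (8) proves Theorem 1, with failure probability at most $4\delta/5$.

**Step 4: stopping.** For $r=1,2,\dots$, run the algorithm afresh with $K=2^r$ and confidence parameter $\delta2^{-r}$. Let $\bar u$ be the mean of the $u_k$, and let $\bar R$ be the mean observed payoff. Stop if
$$\bar u-\bar R+\sqrt{L/K}\le\epsilon,$$
and return the policy that follows a uniformly chosen $\rho_k$ for the whole episode.

By Azuma–Hoeffding, $\bar R$ is within $\sqrt{L/K}$ of the value of this policy, except with probability $\delta2^{-r}/5$. So all events hold in all runs with probability at least $1-\delta$. Since $\bar u\ge V^*(s_0)$, a returned policy is then $\epsilon$-optimal.

For any fixed $\eta$, take $\sigma=\eta\epsilon/6$. Theorem 1 shows that the test succeeds once $K$ reaches $\tilde O(DH^4/(\eta^3\epsilon^2))$. The costs $(n+1)c_0HK$ of the runs form a geometric series, which proves Corollary 1. ∎

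### A.6 Theorem 2 – competitive ratio

**Upper bound.** Let $C$ be the set expanded by an exact learner. Its run is also a run on the hierarchy built in Proposition 1, so it returns the same value there. Hence
$$\Phi_C(s_0)=V^*(s_0).\tag{10}$$

Our learner maintains the set $E$ of expanded states. Let $v_E$ be the best payoff of a ground trajectory from $s_0$ whose non-terminal states all lie in $E$, or $0$ if there is none. While $\Phi_E(s_0)>v_E$, it walks from $s_0$ to a terminal state as follows.

- At $x\in E$, move to a successor that maximizes $\Phi_E$.
- At $x\notin E$, mark $x$ and move to $\phi(x)$.

After the walk, it expands each state of level $i$ that has reached $c_i$ marks.

A walk without marks would imply $\Phi_E(s_0)\le v_E$, so every walk marks some state and the procedure terminates. Since $v_E\le V^*(s_0)\le\Phi_E(s_0)$, it ends with the optimal value. It returns a trajectory attaining $v_E$, or any policy if $v_E=0$.

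The potential $\Phi_E$ is constant along a walk, so the final payoff is $\Phi_E(s_0)$. Suppose that the walk marks no state of $C$. Then $\Phi_C$ is unchanged by upward moves and, by Lemma 1, does not increase along transitions. It follows that $\Phi_E(s_0)\le\Phi_C(s_0)=V^*(s_0)$.

Thus, as long as $\Phi_E(s_0)>V^*(s_0)$, every walk marks a state of $C$. There are at most $\operatorname{cost}(C)$ such walks, and each distributes at most $n+1$ marks.

It remains to show that the learner stops once $\Phi_E(s_0)=V^*(s_0)$. This is immediate if the value is $0$. Otherwise, suppose that an optimal trajectory has a first non-terminal state $s\notin E$. Strictness gives
$$\Phi_E(s_0)\ge\Phi_E(s)=\Phi_E(\phi(s))\ge V^*(\phi(s))>V^*(s)=V^*(s_0),$$
a contradiction. So $v_E=V^*(s_0)$, and the total cost is at most $(n+1)\operatorname{cost}(C)$.

**Lower bound.** Fix $d$, and let $\ell=2d+n+2$ and $H=(n+1)\ell$. Level $i$ is a corridor $w_{i,0},\dots,w_{i,i\ell}$ whose last state is the root of a complete binary tree of depth $d$. Each leaf leads to payoff $0$, except that one leaf may lead to a *trap*. A trap is a complete binary tree of depth $d+n$, whose leaves lead to payoff $0$.

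Set $s_0=w_{0,0}$. A non-terminal state at distance $t$ from $w_{i,0}$ has rank $H-t$ and, for $i<n$, image $w_{i+1,t}$. This is a relaxation hierarchy, and it is strict because all values are $0$.

An exact learner must expand the whole tree of some level, including its trap if there is one. Otherwise, every corridor state can reach an unexpanded state of its own level. The first unexpanded state on such a path maps to the next corridor or to $\top$. Downward induction then gives $\Phi_C=1$ on all corridors, contradicting (10).

Against a deterministic learner, attach a trap to the last leaf it expands in each tree, except in the last of the $n+1$ trees to be completed. Trees that are never completed get no trap. The learner either completes all the trees or expands a whole trap. In both cases it pays at least $(n+1)(2^{d+1}-1)$.

Some level has no trap. Consider the learner that expands that level first, stops if $\Phi_E(s_0)=0$, and otherwise searches the ground exhaustively. It is exact and pays at most $2^{d+1}+H$ here. The ratio tends to $n+1$ as $d\to\infty$. ∎

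### A.7 Theorem 3 – value-preserving hierarchies

A *haystack* is a complete binary tree of depth $d$ whose leaves lead to payoff $0$. Placing a *needle* makes one leaf lead to payoff $1$ instead. Take $d=\lceil n\log_2k\rceil$.

A gadget of level $n$ is a single state leading to a haystack. A gadget of level $i<n$ is a chain $x_1\to\dots\to x_k$ leading to a haystack, where each $x_j$ is mapped to the first state of its own gadget of level $i+1$. Each haystack is replicated, with any needle, at all higher levels, and $\phi$ maps its states to their replicas.

We start from one gadget of level $0$, so there are $k^n$ gadgets of level $n$. The state $s_0$ has a *safe* action leading to payoff $1/2$ and an action entering the level-$0$ gadget. Its images have the same safe action and an action leading to the corresponding image of that gadget's first state.

For the ranks, give haystack roots rank $d+1$, the $j$-th chain state of a level-$i$ gadget rank $d+3+(n-i)k-j$, and $s_0$ and its images rank $H=d+3+nk$.

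We consider three kinds of instance.

- $\mathcal H_\varnothing$ has no needles.
- $\mathcal H_z$ differs from $\mathcal H_\varnothing$ only in that the first state $z$ of one level-$n$ gadget leads directly to payoff $0$.
- $\mathcal H_\star$ has an independent, uniformly placed needle in each gadget's haystack.

All are value-preserving, since the chain states have value $0$ in the first two cases and $1$ in the third.

In $\mathcal H_z$, follow the nested gadgets that lead to $z$. In each, take the chain states that precede the one mapped to the next gadget. Together with $s_0$ and $z$, they form a $(1,0)$-certificate of cost at most $kn+2$.

Let $q=k^n/10$. Let $F$ be the event that the learner stops within $q$ samples and returns a policy that takes the safe action with probability above $1/2$. Such a policy is not $1/5$-optimal in $\mathcal H_\star$, so $\Pr_\star(F)\le0.1$.

The runs on $\mathcal H_\varnothing$ and $\mathcal H_\star$ coincide until a needle position is sampled. This happens within $q$ samples with probability at most $q2^{-d}\le0.1$. Hence $\Pr_\varnothing(F)\le0.2$.

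By averaging, some $z$ is among the first $q$ states sampled on $\mathcal H_\varnothing$ with probability at most $q/k^n=0.1$. For this $z$, we get $\Pr_z(F)\le0.3$. In $\mathcal H_z$, every $1/5$-optimal policy takes the safe action with probability above $1/2$. The learner therefore stops within $q$ samples with probability at most $0.4$. ∎

### A.8 Theorem 4 – every level is needed

Each level has a copy of $s_0$, with a safe action paying $1/2$ and doors $1,\dots,n$. Behind door $j$, level $i$ contains:

- for $i<j$, a haystack of depth $d$;
- for $i=j$, a corridor of $d+1$ states leading to payoff $0$;
- for $i>j$, the same corridor leading to a haystack of depth $d$.

At level $j-1$, the haystack states of depth $t$ behind door $j$ map to the corridor state of depth $t$. All other non-terminal states below level $n$ map to their copies. The rank of a non-terminal state is $2d+3$ minus its distance from the initial state. This is a relaxation hierarchy. The state $s_0$, together with corridor $j$ of level $j$ for every $j$, forms a $(1,0)$-certificate.

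Now remove level $j$, and build an alternative instance from two uniformly random leaves $y,y'$. Behind door $j$, at the levels above $j$, place a needle at $y'$. At the levels below $j$, let leaf $y$ lead into a further haystack with a needle at $y'$, whose states map to their copies at the next remaining level, or to $\top$ if there is none. This is again a relaxation hierarchy, and it has $V^*(s_0)=1$.

Let $q=2^d/10$ and define $F$ as in A.7. The runs on the original and the alternative coincide until $y$ or $y'$ is sampled, which happens within $q$ samples with probability at most $0.1$. So $\Pr(F)\le0.2$ on the original instance, and the learner stops within $q$ samples with probability at most $0.3$.

Finally, since $n\ge2$, every level contains a reachable haystack. Placing a uniformly random needle in it and repeating the argument proves the second claim. ∎
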